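# Hidden Operations and Relations Cannot Replace Hidden Sorts in Finite Horn Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Găină and Țuțu proved that every set of hybrid-dynamic Horn clauses has an initial Kripke structure. We ask which finitely generated structures of possible worlds arise from *finite* sets of clauses, when hidden symbols may be added but no new worlds. With one infinite rigid data sort, all semicomputable structures do. Our main theorem is that such a sort is sometimes unavoidable. Every nonzero computably enumerable degree contains the word problem of a semicomputable algebra, with one constant and one binary operation, that has no finite Horn specification using hidden operations, hidden relations, arbitrary flexible sorts and finite rigid sorts. This gives a negative answer to the Horn-clause form of the specification problem of Bergstra, Tucker and Goncharov. The difficulty lies in the hidden relations. We show that they alone specify every semicomputable structure satisfying a weak acyclicity condition, including one that conditional equations with hidden operations cannot specify.

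**Keywords:** Hybrid logic, Horn clause, Initial semantics, Hidden symbol, Semicomputable algebra

## 1 Introduction

A reconfigurable system is often described by saying how its configurations are built from initial ones, and which constructions give the same result. The hybrid-dynamic first-order logic of Găină and Țuțu [3] is designed for such descriptions. Its possible worlds form an algebra, and every set of its Horn clauses has an initial model. They propose these clauses as the core of executable specification languages. This raises a question of adequacy: which systems can be specified by finitely many clauses, with auxiliary, or *hidden*, symbols if need be?

Such a system must be *semicomputable*: its true ground atoms must be computably enumerable (c.e.). This condition is sufficient if one may add an infinite sort of data on which to compute. The real question is whether the configurations can do that work themselves. For equations with hidden operations, this is the specification problem of Bergstra and Tucker [2], raised independently by Goncharov, and the answer is negative [4, 5, 6, 7]. Horn clauses also offer conditions and recursively defined hidden relations. We prove two results about this stronger language.

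- Hidden relations alone specify every semicomputable system that has a *clock* (Theorem 7). A clock is a finite set of unary steps that leads from a fixed world to infinitely many worlds that cannot be reached through a loop. One need not know which worlds these are. The theorem covers the semigroup of [4], which has no finite equational specification with hidden operations. It also covers a system for which conditional equations fail as well (Proposition 14).
- Nevertheless, there is a semicomputable algebra of worlds that has no finite Horn specification in which all rigid sorts are finite (Theorem 12). Hidden relations, flexible sorts, all hybrid and dynamic operators, and hidden operations that create no new worlds are allowed together. The word problem of the algebra can have any nonzero c.e. degree.

For semicomputable systems that are free apart from one absorbing failure state, the two results give an exact boundary. An infinite rigid sort can always be avoided if and only if the signature has no operation of arity two or more (Corollary 13).

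The obstacle to the second result is that a recursive relation can inspect an unbounded part of the system. We build the system from finite zones, and we hide the passage from one zone to the next behind a long word chosen at random. We then show that every relevant derivation can be rerouted so that it never assembles this word.

Section 2 fixes the notion of specification and reduces it to first-order logic. Section 3 contains the positive results and Section 4 the main theorem. Earlier work and open questions are discussed in Sections 5 and 6.

## 2 Specifications with hidden symbols

We recall what we need from [3]. All signatures are finite.

**Signatures and models.** A signature $(\Sigma^{n},\Sigma^{r}\subseteq\Sigma)$ consists of a first-order signature $\Sigma^n$ of *nominal* symbols, with the single sort $\star$, and a many-sorted first-order signature $\Sigma$ with a subsignature $\Sigma^r$ of *rigid* symbols. The other symbols of $\Sigma$ are *flexible*. A Kripke structure $(W,M)$ consists of a $\Sigma^n$-model $W$, whose elements are the *worlds*, and a $\Sigma$-model $M_w$ for each world $w$. All the $M_w$ agree on the rigid symbols.

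**Horn clauses.** An atom $\rho$ is an equation or a relational atom. Each flexible symbol in it carries a nominal term naming the world where it is evaluated, and its arguments of flexible sort belong to that same world. An *action* $\mathfrak a$ is a regular expression over the binary nominal relations. The *action relation* $\mathfrak a(k,k')$ says that $\mathfrak a$ relates the worlds named $k$ and $k'$. Horn clauses are given by

$$\gamma ::= \rho \mid @_k\,\gamma \mid \textstyle\bigwedge H\Rightarrow\gamma \mid {\downarrow}z\cdot\gamma \mid \forall X\cdot\gamma \mid [\mathfrak a]\gamma \mid (\sigma)\gamma .$$

Here $H$ is a finite set of atoms and action relations, $X$ is a finite set of nominal or rigid variables, and $\sigma$ is a unary nominal operation. The meaning of $\gamma$ at the world named $k$ is the following formula $\gamma^k$, with bound variables chosen fresh:

$$\rho^k=\rho,\qquad (@_{k'}\gamma)^k=\gamma^{k'},\qquad (\textstyle\bigwedge H\Rightarrow\gamma)^k=\bigwedge H\Rightarrow\gamma^k,\qquad ({\downarrow}z\cdot\gamma)^k=(\gamma[k/z])^k,$$

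$$(\forall X\cdot\gamma)^k=\forall X\cdot\gamma^k,\qquad ([\mathfrak a]\gamma)^k=\forall z\cdot(\mathfrak a(k,z)\Rightarrow\gamma^z),\qquad ((\sigma)\gamma)^k=\gamma^{\sigma(k)} .$$

A Kripke structure satisfies $\gamma$ if it satisfies $\forall z\cdot\gamma^z$. By [3, Theorem 14], every set of Horn clauses has an initial model. All its elements are values of ground terms, and it satisfies exactly the ground atoms that the clauses entail.

A *first-order* Horn clause has the form $\forall X\cdot\bigwedge H\Rightarrow\rho$, with ordinary many-sorted atoms. Sets of these have initial models with the same properties.

**Systems and specifications.** A *system* is a model $W$ of a nominal signature with at least one constant, in which every world is the value of a ground term, called a *name* of that world. It is *semicomputable* if its true ground atoms form a c.e. set. Its *word problem* is the set of its true ground equations.

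A *specification* of $W$ is a finite set of Horn clauses, over a signature that contains that of $W$, whose initial model becomes isomorphic to $W$ when the additional symbols are forgotten. These symbols are called *hidden*. In particular, hidden operations may not create new worlds.

A specification is *data-finite* if every rigid sort has a finite carrier in its initial model. Flexible sorts are unrestricted. First-order specifications are defined in the same way, and they are data-finite if all sorts other than $\star$ have finite carriers.

**Proposition 1 (First-order reduction).** *If a system has a specification $\Gamma$, then it has a first-order specification $T$, and so it is semicomputable. If $\Gamma$ is data-finite, then so is $T$.*

*Proof.* Using the formulas $\gamma^z$, bring each clause to the form $\forall X\cdot\bigwedge H\Rightarrow\rho$. The sorts of $T$ are $\star$ and the rigid sorts, and $T$ keeps all nominal and rigid symbols.

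[ Actions ] Put $R_\lambda=\lambda$ for each binary nominal relation $\lambda$. For each compound subaction $\mathfrak a$ in $\Gamma$ add a relation $R_{\mathfrak a}$. Add Horn clauses saying that $R_{\mathfrak a;\mathfrak b}$ contains the composite of $R_{\mathfrak a}$ and $R_{\mathfrak b}$, that $R_{\mathfrak a+\mathfrak b}$ contains their union, and that $R_{\mathfrak a^*}$ is reflexive, transitive and contains $R_{\mathfrak a}$. Replace $\mathfrak a(k,k')$ by $R_{\mathfrak a}(k,k')$.

[ Flexible symbols ] Let $d$ bound the number of sorts and the depth of all terms in $\Gamma$. A *local term* is a $\Sigma$-term of depth at most $d$, built from pairwise distinct rigid variables by operations with a flexible result sort. There are finitely many up to renaming. Since $\Gamma$ has no variables of flexible sort, each of its terms of flexible sort is a local term evaluated at some world on terms of rigid sort.

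For local terms $p,p'$ of the same flexible sort, add a relation $\mathrm{Eq}_{p,p'}(z,\bar x,\bar x')$. Its intended meaning is that $p(\bar x)=p'(\bar x')$ at the world $z$. For each flexible relation $\pi$, each flexible operation $\sigma$ with a rigid result sort, and each well-sorted tuple $\bar p$ of local terms, add a relation $\pi_{\bar p}(z,\bar x)$ or an operation $\sigma_{\bar p}(z,\bar x)$. These are intended to mean $\pi(\bar p(\bar x))$ and $\sigma(\bar p(\bar x))$ at $z$. Rewrite $\Gamma$ with these symbols.

Given a first-order structure and an element $z$ of sort $\star$, the formal expressions $p(\bar a)$, with $\bar a$ in the rigid carriers, form a partial $\Sigma$-model $M'_z$. Operations with a flexible result sort act formally, as long as the depth stays at most $d$. The other flexible symbols are interpreted by $\pi_{\bar p}$ and $\sigma_{\bar p}$. Add the finitely many Horn clauses saying that, for each $z$, the relations $\mathrm{Eq}$ and the identity on rigid sorts form an equivalence on $M'_z$ that is compatible with its relations, and with its operations where defined. This completes $T$.

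Every model of $\Gamma$ yields a model of $T$ under the intended meanings. Conversely, take a model of $T$, factor each $M'_z$ by the equivalence, and complete the partial operations arbitrarily. Completion is possible because a sort that has a formal expression of any depth has one of depth at most $d$. In the resulting Kripke structure, $\mathrm{Eq}$, $\pi_{\bar p}$ and $\sigma_{\bar p}$ have their intended meanings, and $R_{\mathfrak a}$ contains the interpretation of $\mathfrak a$. Actions occur only in premises, so this structure satisfies $\Gamma$.

Hence a ground atom not involving the new relations $R_{\mathfrak a}$ follows from $T$ exactly when its intended meaning follows from $\Gamma$. The ground terms of sort $\star$ are the nominal ones. So the two initial models have the same structure of worlds, and every other carrier of the initial model of $T$ embeds into a rigid carrier of that of $\Gamma$. ∎

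**Rees systems.** An *ideal* of an algebra $U$ is a nonempty subset $I$ such that an operation has its value in $I$ whenever one of its arguments is in $I$. The quotient $U/I$ identifies the elements of $I$ and nothing else. We write $[x]$ for the class of $x$. A *Rees system* is a system whose underlying algebra is the quotient of the algebra of ground terms by an ideal. It has one absorbing failure world, and every other world has a unique name.

An operation $f$ on $U/I$ and some finite sets is *tracked* by a total computable function $\varphi_f$ if $f([\bar x])=[\varphi_f(\bar x)]$ for all $\bar x$. On the finite sets we put $[x]=x$.

**Fact 2.** *Let $U$ be a computable algebra generated by its constants, $I$ an ideal of $U$, and $T$ a data-finite first-order specification of $U/I$.*

1. *All operations of the initial model of $T$ are tracked.*
2. *If every ground equation that is false in $U/I$ fails in some finite model of $T$, then $U/I$ has a decidable word problem.*

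*Proof.* We can compute a name $t_x$ for each element $x$ of $U$ or of a finite carrier. To compute $\varphi_f(\bar x)$, search for some $y$ such that $T$ proves $f(t_{\bar x})=t_y$. For the second part, search in parallel for a proof and for a finite countermodel [9]. ∎

## 3 Specifiability

We begin with a program that computes on the natural numbers, and then show when the numbers can be replaced by worlds. In this section $W$ is a semicomputable system, and $E$ ranges over equality and the relation symbols of $W$.

**Lemma 3.** *There is a finite set $\Pi_E$ of equality-free first-order Horn clauses over $\star$ and a sort $\mathit{nat}$, with no operations other than those of $W$, such that the following holds. Take any algebra $B$ for the operations of $W$. Interpret $\mathit{nat}$ as $\mathbb N$, with the relations $\mathrm{Zero}$ and $\mathrm{Succ}$ given. Then $\Pi_E$ derives $\mathrm{Acc}(\bar z)$ if and only if $\bar z$ is the value in $B$ of ground terms $\bar t$ with $W\models E(\bar t)$.*

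*Proof.* Every partial computable function is computed by finitely many Horn clauses over zero and successor [8, Theorem 9.6]. Hence so is every c.e. relation on $\mathbb N$, and arithmetic terms can be removed by means of premises $\mathrm{Zero}(x)$ and $\mathrm{Succ}(x,x')$.

Number the ground terms effectively. Let $\mathrm{Code}_f(x,\bar x)$ say that the term numbered $x$ is $f$ applied to those numbered $\bar x$. Let $\hat E(\bar x)$ say that $W$ satisfies $E$ on the terms numbered $\bar x$. Take clauses for these c.e. relations, and add

$$\mathrm{Code}_f(x,\bar x)\wedge\textstyle\bigwedge_i\mathrm{Val}(z_i,x_i)\Rightarrow\mathrm{Val}(f(\bar z),x),\qquad \hat E(\bar x)\wedge\bigwedge_i\mathrm{Val}(z_i,x_i)\Rightarrow\mathrm{Acc}(\bar z).$$

Then $\mathrm{Val}(z,x)$ is derived exactly when $z$ is the value of the term numbered $x$. ∎

The next statement is the analogue of a theorem of Bergstra and Tucker [2].

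**Proposition 4.** *Every semicomputable system has a specification with one rigid sort, whose carrier is $\mathbb N$.*

*Proof.* Make $\mathit{nat}$ a rigid sort with operations $0$ and $s$, and add $\mathrm{Zero}(0)$ and $\mathrm{Succ}(x,s(x))$. For each $E$, take $\Pi_E$ together with $\mathrm{Acc}(\bar z)\Rightarrow E(\bar z)$. Here $\mathrm{Val}$ is flexible, $\mathrm{Acc}$ is nominal, and the arithmetic relations are rigid. By Lemma 3, $W$ expands to a model of these clauses, and they entail every ground atom true in $W$. ∎

**Definition 5 (Clock).** Fix a ground term $c$ and terms $\sigma_1(x),\dots,\sigma_m(x)$ in the signature of $W$. A *run* is a finite sequence of worlds that starts at $c$ and proceeds by applying some $\sigma_i$ at each step. A world is *loop-free* if some run ends in it and no run ending in it repeats a world. The chosen terms form a *clock* if there are infinitely many loop-free worlds.

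**Example 6.** The following systems have clocks.

1. *Infinite Rees systems with operations of arity at most one.* Take all unary operations, and a constant that occurs in infinitely many names of non-failure worlds. These worlds are loop-free because their names are unique.
2. *Infinite quotients of finitely generated free semigroups by ideals,* such as the semigroup of [4]. Take the right multiplications by the generators, and a generator that begins infinitely many words outside the ideal.
3. *Finitely generated groups whose lower central series $\gamma_1\supseteq\gamma_2\supseteq\cdots$ never stabilizes.* Take the commutators $\sigma_i(x)=[x,g_i]$ with the generators. A world repeated on a run lies in $\bigcap_n\gamma_n$, and so do all later worlds of the run. Each $\gamma_n\setminus\gamma_{n+1}$ contains a left-normed commutator of generators. Infinitely many of these begin with the same generator, which we take as $c$.

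**Theorem 7 (Specification by hidden relations).** *Every semicomputable system with a clock has a specification whose only hidden symbols are nominal relations.*

*Proof.* For each $E$ we use a separate copy of the following clauses. Every new relation has the additional arguments $\bar z$, which we suppress.

1. $\bigwedge_{j<i}\mathrm{Done}(\sigma_j(x))\Rightarrow\mathrm{Next}(x,\sigma_i(x))$, for $1\le i\le m$.
2. $\bigwedge_{j\le m}\mathrm{Done}(\sigma_j(x))\Rightarrow\mathrm{Done}(x)$.
3. $\mathrm{Path}(x,x)$, and $\mathrm{Path}(x,x')\wedge\mathrm{Next}(x',x'')\Rightarrow\mathrm{Path}(x,x'')$.
4. The clauses of $\Pi_E$, modified as follows. Each relation that they define receives one more argument, a fresh variable $y$. Each variable $x$ of sort $\mathit{nat}$ becomes a nominal variable, with the *guard* $\mathrm{Path}(c,x)\wedge\mathrm{Path}(x,y)$ added to the premises. The atom $\mathrm{Zero}(x)$ becomes $x=c$, and $\mathrm{Succ}$ becomes $\mathrm{Next}$.
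5. $\mathrm{Acc}(y,\bar z)\Rightarrow\mathrm{Done}(y)$.
6. $\mathrm{Done}(c)\Rightarrow E(\bar z)$.

There are no new operations. So it suffices to show that the clauses entail exactly the ground atoms of the original signature that are true in $W$.

[ True atoms are entailed ] Suppose $W\models E(\bar t)$. Let $B$ be a model of the clauses, and let $\bar z$ be the value of $\bar t$ in $B$. By Lemma 3, $\Pi_E$ derives $\mathrm{Acc}(\bar z)$ over $B$, using only numbers up to some $n$.

Suppose that $\mathrm{Done}(c)$ fails in $B$. By (2), we can define $y_0=c$ and $y_{j+1}=\sigma_i(y_j)$, where $i$ is least such that $\mathrm{Done}(\sigma_i(y_j))$ fails. By (1), $\mathrm{Next}(y_j,y_{j+1})$ holds. So $y_0,\dots,y_n$ satisfy the guard for $y=y_n$. Replacing each number $j$ in the derivation by $y_j$ gives $\mathrm{Acc}(y_n,\bar z)$. Then $\mathrm{Done}(y_n)$ holds by (5), a contradiction. Hence $\mathrm{Done}(c)$ holds, and $B\models E(\bar t)$ by (6).

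[ Entailed atoms are true ] Interpret the new relations over $W$ as the least ones closed under (1)–(5). We verify (6).

Let $G$ be the set of loop-free worlds from which the $\sigma_i$ lead to infinitely many loop-free worlds. Every world on a run that ends in a loop-free world is itself loop-free. It follows that $c\in G$, that every member of $G$ has a successor in $G$, and that a run ending in $G$ lies entirely in $G$. Put $g_0=c$ and $g_{j+1}=\sigma_i(g_j)$, where $i$ is least with $\sigma_i(g_j)\in G$. These worlds are loop-free, hence pairwise distinct.

Fix $\bar z$ such that $E(\bar z)$ fails. Suppose that $\mathrm{Done}(y)$ is derived for some $y\in G$, and consider the first such step. It cannot use (2), since $y$ has a successor in $G$. So it uses (5).

If $\mathrm{Next}(g_j,x')$ was derived earlier and $x'\in G$, then $x'=g_{j+1}$, because the successors skipped in (1) are outside $G$. A world that satisfies the guard lies on a $\mathrm{Next}$-path from $c$ to $y$. This path lies in $G$, so the world is one of the $g_j$. Replacing each guarded value $g_j$ by $j$ therefore turns the derivation of $\mathrm{Acc}(y,\bar z)$ into a derivation of $\mathrm{Acc}(\bar z)$ from $\Pi_E$ over $W$. This contradicts Lemma 3. In particular, $\mathrm{Done}(c)$ is not derived. ∎

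## 4 Non-specifiability

A clock lets a program explore the system one step at a time while holding a single world. With a binary operation, further progress may require holding many worlds at once. We exploit this difference.

### 4.1 The ambient algebra

For $e\ge0$ put $k_e=e+2$ and $L_e=8^{k_e}$. An integer $N_e\ge2$ will be computed from $e$ and $N_0,\dots,N_{e-1}$ in formula $(*)$ below. Let $V_e$ be the set of words of length $L_e$ over $\{1,\dots,N_e\}$, and let $S_e=V_0\times\dots\times V_{e-1}$.

**Zones.** *Zone $e$* consists of the pairs $\langle s,u\rangle$, where $s\in S_e$ and $u$ is a word over $\{1,\dots,N_e\}$ of length $1,2,4,\dots$ or $L_e$. The algebra $U$ consists of all zones and two further elements $0$ and $c$. Its signature has the constant $c$ and one binary operation. We put $c\cdot c=\langle(),1\rangle$ and, for $s\in S_e$,

$$\begin{aligned}
c\cdot\langle s,i\rangle&=\langle s,i+1\rangle &&\text{for letters } i<N_e,\\
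\langle s,u\rangle\cdot\langle s,v\rangle&=\langle s,uv\rangle &&\text{for } |u|=|v|<L_e,\\
c\cdot\langle s,w\rangle&=\langle (s,w),1\rangle &&\text{for } w\in V_e .
\end{aligned}$$

All other products are $0$. Thus $U$ is computable and generated by $c$, and each nonzero element has exactly one name. The last rule is the only way into the next zone.

**Traces.** Fix $e$. The *trace* of $\langle s,u\rangle$ is $u$ if the pair is in zone $e$, and is the $V_e$-component of $s$ if the pair is in a later zone. All other elements have the empty trace.

A *block* is an interval $\{j2^i+1,\dots,(j+1)2^i\}\subseteq\{1,\dots,L_e\}$ with $i\ge1$. There are fewer than $L_e$ blocks, and any two are nested or disjoint. For $w\in V_e$, let $w|_J$ be the factor of $w$ at the positions in $J$. An element is

- *low* if its trace has length at most one;
- *$w$-live* if its trace is $w|_J$ for some block $J$;
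- *$w$-dead* otherwise.

The $w$-dead elements and $0$ form an ideal. Indeed, if a concatenation in zone $e$ is $w$-live, then both halves are low or $w$-live. Every other nonzero product that has a non-low argument has the same trace as that argument.

### 4.2 A single zone

We keep $e$ fixed and write $k,L,N$ for $k_e,L_e,N_e$.

**Tasks.** A *task* consists of:

- a first-order signature with a sort $\star$;
- a finite set $P$ of equality-free Horn clauses over it;
- a finite carrier for each sort other than $\star$;
- a program $\varphi_f$ for each operation symbol $f$, which uses elements of $U$ at the sort $\star$.

The task *fits* zone $e$ if $k$ bounds the number of relation symbols, their arities, the total size of the finite carriers, and the number of distinct subterms in each clause. Quantified variables count as subterms.

Let $F$ consist of $0$, $c$, the zones $0,\dots,e$, and the finite carriers, whose elements count as low. The task *converges* at $e$ if each $\varphi_f$ returns a value of the right sort on all well-sorted arguments from $F$. For the rest of this subsection, fix a task that fits zone $e$ and converges at $e$.

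**Facts.** Put $\mathrm{cut}(x)=x$ for $x\in F$, and $\mathrm{cut}(x)=0$ otherwise. The operations $\mathrm{cut}\circ\varphi_f$ make $F$ a finite algebra. A *fact* is a relation symbol applied to elements of $F$.

List the facts derivable from $P$ over this algebra, without repetition. For each of them record one clause instance that derives it from earlier facts. The words "first" and "earlier" refer to this list.

In a clause instance, the *raw value* of a variable is its value. The raw value of $f(\bar t)$ is $\varphi_f$ applied to the values of $\bar t$ in $F$, before cutting. Let $\mathrm{Raw}(\alpha)$ be the set of raw values of the subterms in the instance recorded for $\alpha$. It has at most $k$ elements.

**Patterns.** A *pattern* is a relation symbol applied to elements of $F$ and placeholders $\square$. The *$w$-pattern* of a fact is obtained by replacing its $w$-dead arguments with $\square$. A derivable fact is a *representative* of a pattern $p$ if, for some $w\in V_e$, it is the first derivable fact with $w$-pattern $p$.

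Let $K(p)$ be the union of the sets $\mathrm{Raw}(\alpha)$ over all representatives $\alpha$ of $p$. This set does not depend on a choice of $w$. The next lemma bounds its size independently of $N$. Put

$$q=|S_e|\,L,\qquad g=k(k+1)^q .$$

**Lemma 8 (Few representatives).** *For every pattern $p$ we have $|K(p)|\le g$.*

*Proof.* Say that a fact *fills* $p$ if it arises by replacing the placeholders of $p$ with non-low elements, called its *fillers*. For $X\subseteq F$, let $\alpha(X)$ be the first derivable fact that fills $p$ and has no filler in $X$, if there is one.

Let $\alpha$ be the first derivable fact with $w$-pattern $p$. Starting from $X=\emptyset$, we maintain a set $X$ of $w$-live elements. The fillers of $\alpha$ are $w$-dead, so $\alpha(X)$ exists and is not later than $\alpha$. If all fillers of $\alpha(X)$ are $w$-dead, then its $w$-pattern is $p$, and so $\alpha(X)=\alpha$. Otherwise, add one of its $w$-live fillers to $X$ and repeat.

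There are at most $q$ $w$-live elements in $F$, so we reach $\alpha$ after at most $q$ additions. The whole process is determined by $p$ and by the argument positions of the added fillers, with no further reference to $w$. Hence $p$ has at most $1+k+\dots+k^q\le(k+1)^q$ representatives. ∎

If the letters of $w$ are pairwise distinct, each $w$-live element $x$ determines a unique block $J(x)$. The *cover* $\mathrm{cov}(\alpha)$ of a fact $\alpha$ is then the union of the blocks of its $w$-live arguments.

Call $w$ *unguessable* if its letters are pairwise distinct and

$$|J(x)\setminus\mathrm{cov}(\alpha)|\le k$$

for every fact $\alpha$, with $w$-pattern $p$, and every $w$-live $x\in K(p)$.

We now fix $N$. Let $a$ be the number of elements in the zones before $e$, and put

$$b=k+3+a+|S_e|+q,\qquad N=1+L^2+k\,b^k g L. \tag{$*$}$$

This depends only on $e$ and the earlier zones, and not on the task.

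**Lemma 9 (Unguessable words).** *An unguessable word $w\in V_e$ exists, and one can be computed from $e$ and the task.*

*Proof.* Choose $w$ uniformly at random. It repeats a letter with probability at most $L^2/N$.

A *template* is a relation symbol in which each argument is $\square$, a low element, or a pair $(s,J)$ with $s\in S_e$ and $J$ a block. There are at most $k+2+a+|S_e|N$ low elements. So each argument has at most $bN$ possibilities, and there are at most $k(bN)^k$ templates.

A template $\tau$ gives a pattern $\tau[w]$ when each $(s,J)$ is replaced by $\langle s,w|_J\rangle$. This pattern depends only on the letters of $w$ in the union $D_\tau$ of the blocks of $\tau$.

Order each set $K(p)$ in advance. Fix a template $\tau$, an index $j\le g$, and a block $J$ with $|J\setminus D_\tau|>k$. Condition on the letters in $D_\tau$. The $j$-th element of $K(\tau[w])$, if it exists, is then fixed, while at least $k+1$ letters of $w|_J$ remain independent and uniform. So that element has trace $w|_J$ with probability at most $N^{-(k+1)}$.

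A word with distinct letters that is not unguessable makes one of these events occur. Hence $w$ fails to be unguessable with probability at most

$$\frac{L^2}{N}+k(bN)^k\,g\,L\,N^{-(k+1)}=\frac{L^2+k\,b^kgL}{N}<1 .$$

All the data involved are finite and computable from the task, so exhaustive search finds such a word. ∎

A *$w$-model* of the task is a model $B$ of $P$ with the following properties. Its carrier of sort $\star$ is a quotient set of $U$ in which all $w$-dead elements are identified with $0$. Its other carriers are those of the task. Finally, $f^B([\bar x])=[\varphi_f(\bar x)]$ for all arguments $\bar x$ from $F$. A fact $R(\bar x)$ *holds* in $B$ if $R^B([\bar x])$ does.

In such a model, the exit from zone $e$ through $w$ may be open, whereas in $F$ all exits lead to $0$. The next result shows that this difference does not affect facts with a small enough cover.

**Proposition 10 (Rerouting).** *Let $w$ be unguessable, and put $\theta=8^k-4^k$. Every derivable fact $\alpha$ with $|\mathrm{cov}(\alpha)|\le\theta$ holds in every $w$-model $B$. In particular, every derivable fact without arguments holds in $B$.*

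*Proof.* Suppose that $\alpha$ is the first counterexample, and let $p$ be its $w$-pattern. Note that $\theta+k^2<L$.

1. Facts with the same $w$-pattern have the same cover. They also have the same truth value in $B$, since all $w$-dead elements are identified there. So $\alpha$ is the first derivable fact with $w$-pattern $p$, and $\mathrm{Raw}(\alpha)\subseteq K(p)$.
2. Since $w$ is unguessable, the block of each $w$-live $x\in\mathrm{Raw}(\alpha)$ has at most $k$ positions outside $\mathrm{cov}(\alpha)$. In particular, $|J(x)|\le\theta+k<L$.
3. Elements outside $F$ have traces of length $L$. By step 2, every member of $\mathrm{Raw}(\alpha)\setminus F$ is therefore $w$-dead. Hence $[\mathrm{cut}(x)]=[x]$ for all $x\in\mathrm{Raw}(\alpha)$.
4. Take the instance recorded for $\alpha$, and assign to each variable the class of its value. By step 3 and induction on subterms, the value of each subterm in $B$ is the class of its value in $F$.
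5. Let $\beta$ be a premise of that instance. It has at most $k$ $w$-live arguments, all of them in $\mathrm{Raw}(\alpha)$. By step 2, $|\mathrm{cov}(\beta)|\le\theta+k^2<L$.
6. The cover of $\beta$ is a disjoint union of at most $k$ blocks. Its size is thus a sum of at most $k$ powers of two, and has at most $k$ ones in binary. The largest such number below $L=2^{3k}$ is $2^{3k}-2^{2k}=\theta$. Hence $|\mathrm{cov}(\beta)|\le\theta$.
7. Every premise is earlier than $\alpha$, so by step 6 it holds in $B$. By step 4 and $B\models P$, the fact $\alpha$ holds in $B$. This is a contradiction. ∎

### 4.3 The counterexample

Let $C$ be an undecidable c.e. set, with a fixed enumeration. Assign computably to each even $e$ a task that fits zone $e$, in such a way that every task is assigned infinitely often. This is possible because $k_e$ tends to infinity. Define a partial computable function $\omega$, with $\omega(e)\in V_e$, as follows.

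- For $e=2n+1$, put $\omega(e)=11\cdots1$ when $n$ enters $C$.
- For even $e$, wait for the first stage $t_e$ at which its task is seen to converge at $e$. If some number $n\le e$ enters $C$ after that stage, let $\omega(e)$ be the word given by Lemma 9.

Let $I$ consist of $0$ and all elements that are $\omega(e)$-dead, with respect to zone $e$, for some $e$ in the domain of $\omega$. This is a c.e. ideal, so $A=U/I$ is a semicomputable Rees system. If $s\in S_e$ agrees with $\omega$ wherever $\omega$ is defined, then $\langle s,1\rangle\notin I$. Hence $A$ is infinite.

**Theorem 11 (Finite models).** *Let $B$ be a first-order structure whose carrier of sort $\star$ is $U/I$, whose other carriers are finite, and whose operations are tracked. Its relations are arbitrary. Suppose that $B$ satisfies a finite set $T$ of first-order Horn clauses and does not satisfy a ground atom $\rho$. Then $\rho$ fails in some finite model of $T$.*

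*Proof.* Add to $T$ the clause $\rho\Rightarrow\mathrm{Fail}$, where $\mathrm{Fail}$ is a new relation without arguments. Replace equality on each sort by a new relation $\approx$. Add the clauses saying that $\approx$ is an equivalence compatible with all operations and relations, and call the result $P$. With $\approx$ interpreted as equality and $\mathrm{Fail}$ as false, $B$ is a model of $P$.

The set $P$, the finite carriers and the tracking functions form a task that converges at every $e$. The function $\omega$ is defined at some $e$ to which this task is assigned. Otherwise we could decide whether $n\in C$, by finding such an $e\ge n$ and enumerating $C$ up to stage $t_e$.

Fix such an $e$. Then $B$ is an $\omega(e)$-model of the task. By Proposition 10, $\mathrm{Fail}$ is not derivable over the finite algebra $F$ of zone $e$. This algebra, together with the derivable facts, is a model of $P$. Its quotient by $\approx$ is a finite model of $T$ in which $\rho$ fails. ∎

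**Theorem 12 (Infinite rigid sorts are necessary).** *Every nonzero c.e. Turing degree contains the word problem of a semicomputable Rees system, with one constant and one binary operation, that has no data-finite specification, either hybrid-dynamic or first-order. In particular, no expansion of it by finitely many operations and relations is the initial model of finitely many first-order Horn clauses.*

*Proof.* Choose $C$ in the given degree and construct $A$. The word problem of $A$ is Turing equivalent to $I$, because names and values in $U$ are computable.

Whether an element of zone $e$ belongs to $I$ depends only on $\omega(0),\dots,\omega(e)$. From $C$ we can compute a stage after which no number up to $e$ enters $C$, and hence decide which of these values are defined. So $I\le_T C$.

Conversely, given $n$, use $I$ to find $s\in S_{2n+1}$ with $\langle s,1\rangle\notin I$. Then $n\in C$ if and only if $\langle s,2\rangle\cdot\langle s,2\rangle\in I$. So $C\le_T I$.

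Suppose that $A$ has a data-finite specification. By Proposition 1 it has a data-finite first-order one, $T$. By Fact 2(1), Theorem 11 applies to the initial model of $T$. By Fact 2(2), the word problem of $A$ is then decidable, contrary to the choice of $C$. ∎

Neither restriction in Theorem 12 can be dropped. Algebras with a decidable word problem have finite equational specifications with hidden operations [1, 2], and one infinite rigid sort always suffices by Proposition 4. Among Rees systems, the binary operation is needed too.

**Corollary 13 (Arity dichotomy).** *Fix a nominal signature with at least one constant. All semicomputable Rees systems over it have data-finite specifications if and only if all its operations have arity at most one. In that case hidden nominal relations suffice.*

*Proof.* Suppose that all arities are at most one. Infinite Rees systems are covered by Example 6(1) and Theorem 7. A finite system is specified by its operation and relation tables.

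Now suppose that $f$ has arity at least two. On $U$, interpret one constant as $c$ and put $f(x,y,c,\dots,c)=x\cdot y$. Let all other constants and operation values be $0$, and let all relations be empty. The set $I$ is still an ideal, and $U/I$ is a semicomputable Rees system with an undecidable word problem. Theorem 11 allows arbitrary tracked operations, so the last paragraph of the proof of Theorem 12 applies unchanged. ∎

### 4.4 Relations versus operations

Conditional equations are Horn clauses without relation symbols, so Theorem 12 covers them. The Horn case does not reduce to theirs, because in the absence of hidden sorts one cannot code hidden relations by hidden operations.

**Proposition 14.** *Some semicomputable Rees system with two constants and two unary operations has a specification with hidden nominal relations only, but has no single-sorted specification by conditional equations with hidden operations.*

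*Proof.* Let $U'$ consist of an absorbing element $0$ and all words over two letters. Its constants are $0$ and the empty word $c$, and its operations append a letter. List all pairs consisting of a finite set $T_e$ of single-sorted conditional equations and programs $\varphi_f$ for their operations, with $\varphi_c=c$ and $\varphi_0=0$. Let $r_e\ge1$ bound the number of subterms in each clause of $T_e$. Choose a computable increasing sequence $n_e$ with $2^e r_e2^{-n_e}\le2^{-e-2}$.

We enumerate an ideal $I'$, starting from $\{0\}$. At any stage, let $F_e$ consist of $0$ and the words of length less than $n_e$ that are not yet in $I'$. Its operations are the $\varphi_f$, with values outside $F_e$ cut to $0$. Suppose that these values have converged and that some instance of a clause of $T_e$ fails in $F_e$. Then $e$ *acts*: it puts into $I'$ the raw values of that instance that lie outside $F_e$, together with their extensions. It acts at most once for each value of the set $F_e$.

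The words newly added by $e$ have length at least $n_e$. So $F_e$ changes only when a smaller index acts, and by induction $e$ acts at most $2^e$ times. The infinite words with a prefix in $I'$ thus have measure at most $\sum_e2^{-e-2}=1/2$. Hence $U'/I'$ is infinite, and Theorem 7 gives a specification with hidden relations.

If $T_e$ holds in an expansion tracked by its programs, then the final $F_e$ satisfies $T_e$. Otherwise the instance used in the last action of $e$ would also fail in $U'/I'$, where the elements of $F_e$ are distinct. So every finite set of conditional equations that holds in a tracked expansion has a finite model with $c\ne0$.

Suppose that conditional equations $T$ specify $U'/I'$. Apply the last statement to $T\cup\{t=t'\Rightarrow c=0\}$, for each false ground equation $t=t'$. By Fact 2, the word problem is decidable. As the system is infinite, it then has a tracked injective operation $s$ that omits the value $c$. But the clauses $s(x)=s(y)\Rightarrow x=y$ and $s(x)=c\Rightarrow c=0$ have no finite model with $c\neq0$. ∎

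## 5 Related work

The logic and its initiality theorem are due to Găină and Țuțu [3], who do not consider which structures have finite specifications. That question goes back to Bergstra and Tucker [1, 2]. They showed that equations with hidden operations specify all computable data types, and that hidden sorts extend this to the semicomputable ones. Kasymov [5] and Khoussainov [6] showed that equations need the hidden sorts. Hirschfeldt and Khoussainov [4] found a semigroup with this property, and Khoussainov and Miasnikov [7] found groups and algebras. Wu and Wu [13] placed equational counterexamples in every nonzero c.e. degree.

We take two ideas from this literature: collapsing a c.e. set of terms to a point, and deducing decidability from a supply of finite models, as in McKinsey [9]. In the equational case the finite models come from residual finiteness, since equations pass to quotients. Horn clauses do not. Theorem 7 shows that this is more than a gap in the proofs: no finitely generated Rees quotient of a free semigroup can serve as a counterexample once relations are allowed. We know of no published counterexample that allows hidden relations together with hidden operations.

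Step 6 of Proposition 10 is related to the pebbling argument of Paterson and Hewitt [11], by which boundedly many registers cannot evaluate deep binary terms. That argument does not apply directly here, because a Horn clause can introduce arbitrary elements through its variables and hidden operations. Lemmas 8 and 9 deal with those elements. The search in Lemma 8 is a form of the method of representative families [10], and the control of the degree in Section 4.3 is standard permitting [12].

## 6 Conclusions and further work

Finite sets of hybrid-dynamic Horn clauses specify exactly the semicomputable systems, but in general they need an infinite rigid sort to do so. Hidden operations on the existing worlds, hidden relations, actions and flexible data cannot take its place, even in combination. When the system has a clock, hidden relations alone are enough.

Corollary 13 concerns Rees systems only. We do not know whether every semicomputable system with unary operations has a data-finite specification. The same question is open for semigroups and for groups. By Theorem 7, a counterexample would have no clock; for a group, its lower central series would have to stabilize. It would also be useful to know whether binary hidden relations, which are the modalities of [3], suffice in Theorem 7.
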